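\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PC}{\mathbf{P}_C}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Unsupervised Speech Recognition without the Rank Condition:\\ Length-Independent Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised speech recognition learns a recognizer from speech and text that are not paired. Yang, Barkoczi, Schl\"uter and Ney bounded its excess classification error on sequences of length $N$ by $N^2\|\PC^+\|_1\,\eps$. Here $\eps$ is the $\ell_1$ distance between the true and modeled speech distributions, and the matrix $\PC$ of position-dependent unigram probabilities must have full column rank. This excludes every stationary language model. We replace the rank condition by a condition that is necessary and sufficient when the emission distributions are linearly independent, and we prove a bound that is linear in $\eps$ and has no factor $N$. For almost every stationary $m$-gram language model, we also prove a bound $C\eps^{1/3}$ that is uniform over the length and over all emission distributions. Its exponent is optimal. For these language models, the excess cross-entropy per token controls the excess error.
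\end{abstract}

\section{Introduction \& Related Work}

In unsupervised automatic speech recognition (ASR), a model is trained by matching the statistics of unpaired speech and text \cite{baevski,skipgram}. The central theoretical question is whether a good match implies a low error rate. Wang et al.\ \cite{wang} gave learnability conditions for adversarial training. Yang et al.\ \cite[Theorem 1]{yang} obtained a quantitative answer for statistical models. In the notation defined below, it reads
\begin{equation}\label{eq:old}
\overline{\Delta}_q\le \overline{D}_q\le N^2\|\PC^+\|_1\,\eps .
\end{equation}
We know of no later improvement. The bound deteriorates with the length $N$, and it uses only unigram statistics. For a stationary language model (LM), $\PC$ has rank one and \eqref{eq:old} does not apply. On LibriSpeech, \cite{yang} reports a smallest singular value of about $3\times10^{-4}$. Experiments suggest that higher-order statistics carry much of the useful information \cite{liu,skipgram}.

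Such statistics are well studied for hidden Markov models. With an invertible transition matrix, the parameters are identifiable up to permutation if the emission distributions are linearly independent \cite{gcr} or distinct \cite{ahl}. Inverse inequalities are known under rank conditions on the emissions \cite{bcv,dgl,moss}, and parameter errors can be propagated to posteriors \cite{dglc}. For two states, \cite{agn} gives a sharp inverse inequality that remains valid as the emissions merge. The exponents in our Theorem~\ref{th:generic} already occur there. In comparison, Theorem~\ref{th:main} needs no Markov or mixing property, and Theorem~\ref{th:generic} covers all emission distributions for any number of labels. In this paper, we:
\begin{itemize}
\item determine the exact condition on the LM for linearly independent emissions, and prove a length-independent linear bound under it (Theorem~\ref{th:main}, Sec.~\ref{sec:nec});
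\item prove a length-independent bound with no condition on the emissions for almost every stationary $m$-gram LM (Theorem~\ref{th:generic});
\item bound the error by the excess cross-entropy per token for the same LMs (Theorem~\ref{th:kl});
\item give lower bounds, which also show that the factor $N^2$ in \eqref{eq:old} cannot be reduced without a further parameter (Sec.~\ref{sec:sharp}).
\end{itemize}

\section{Classification Error Mismatch}

We adopt the framework of \cite{yang}. Speech units $x_1^N\in\mathcal X^N$ and labels $c_1^N\in\mathcal C^N$ are aligned, both alphabets are finite, and $K:=|\mathcal C|\ge2$. The true joint distribution is $pr$ and the model is $q$. Their marginals on the event $c_n=c$ are $pr_n(c,x_1^N)$ and $q_n(c,x_1^N)$. The Bayes decision $c_n^*$ maximizes the former over $c$, and the model decision $c_n^q$ maximizes the latter. Define
\[
\Delta_q^n=\sum_{x_1^N}\big[pr_n(c_n^*,x_1^N)-pr_n(c_n^q,x_1^N)\big],\qquad
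D_q^n=\sum_{x_1^N,c}\big|pr_n(c,x_1^N)-q_n(c,x_1^N)\big|,
\]
and let $\overline\Delta_q$ and $\overline D_q$ be their averages over $n$. The error mismatch $\overline\Delta_q$ is the excess Hamming error rate of the model. Since $0\le\Delta_q^n\le D_q^n\le2$ \cite{ney}, it suffices to bound $\overline D_q$.

\section{Unsupervised Speech Recognition}

\subsection{Problem Statement}

Let $\mu(c_1^N)=pr(c_1^N)$ be the LM, and let $\mu_S$ be its marginal on a set $S$ of positions. We assume that every label has positive probability at some position. As in \cite{yang}, the model uses the true LM, and both distributions satisfy the \emph{structure constraint}
\[
pr(c_1^N,x_1^N)=\mu(c_1^N)\prod_n W_{c_nx_n},\qquad q(c_1^N,x_1^N)=\mu(c_1^N)\prod_n V_{c_nx_n},
\]
with row-stochastic emission matrices $W$ and $V$. Sec.~\ref{sec:robust} relaxes these two assumptions.

We write $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms. For a matrix, $\|\cdot\|$ is the largest absolute row sum and $\|\cdot\|_1$ is the largest absolute column sum. Distributions are row vectors, and $A^{\otimes S}$ applies $A$ at every position of $S$. Thus $|aA^{\otimes S}|_1\le\|A\|^{|S|}|a|_1$. Put
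\[
\eps=\sum_{x_1^N}|pr(x_1^N)-q(x_1^N)|,\qquad \delta=\|W-V\|.
\]
Marginalization gives
\begin{equation}\label{eq:marg}
|\mu_SW^{\otimes S}-\mu_SV^{\otimes S}|_1\le\eps\quad\text{for all }S.
\end{equation}
The $N\times K$ matrix $\PC$ has rows $\mu_{\{n\}}$. When it has full column rank, $\PC^+=(\PC^\top\PC)^{-1}\PC^\top$.

\subsection{Sufficient Conditions for a Length-Independent Bound}

The first condition concerns the text. A \emph{relabeling} is a real $K\times K$ matrix $T$ with $T\one=\one$. Its entries may be negative. Define
\[
d_k(T)=\max_{1\le|S|\le k}|\mu_ST^{\otimes S}-\mu_S|_1 .
\]
We call $\mu$ \emph{$k$-rigid} if $I$ is the only invertible relabeling with $d_k(T)=0$. Stabilizers play a similar role in blind source separation \cite{ogawa}. Let $\kappa_k$ be the least constant such that
\begin{equation}\label{eq:kappa}
\min\{1,\|T-I\|\}\le\kappa_k\,d_k(T)\quad\text{for all relabelings }T,
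\end{equation}
with $\kappa_k=\infty$ if there is none. A transposition of two labels shows that $\kappa_k\ge1/2$. The constant depends on the LM alone. It cannot increase when further positions are appended to the sequence, because $d_k$ is then a maximum over more sets.

The second condition concerns the acoustics. Define
\[
\gamma(W)=\min\{\|R\|: WR=I,\ R\one=\one\},\qquad \gamma=\min\{\gamma(W),\gamma(V)\}\ge1 .
\]
The value $\gamma(W)$ is finite exactly when the rows of $W$ are linearly independent: given any right inverse $R$, add $\one-R\one$ to its first column. Under the assumption $|\mathcal X|>K$ of \cite{yang}, this holds for almost every $W$. If some classifier of single units, written as a $0/1$ matrix $F$, has error at most $p<1/2$ on each label, then $R=F(WF)^{-1}$ gives $\gamma\le1/(1-2p)$. Since $\gamma\le\gamma(V)$, the condition can also be checked on the trained model, without knowing $W$.

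\begin{theorem}\label{th:main}
\textup{(a)} If $\mu$ is $k$-rigid, then $\kappa_k<\infty$, and whenever $\gamma<\infty$,
\begin{equation}\label{eq:main}
\overline D_q\le 10\,k\,\kappa_k\,\gamma^k\,\eps .
\end{equation}
\textup{(b)} If $\PC$ has full column rank, then $\mu$ is $1$-rigid and $\kappa_1\le\|\PC^+\|\le N\|\PC^+\|_1$. Moreover, for all $W$ and $V$,
\begin{equation}\label{eq:rank}
\overline D_q\le\min\{N,3\gamma\}\,\|\PC^+\|\,\eps .
\end{equation}
\end{theorem}

Part (b) has exactly the hypotheses of \eqref{eq:old} and implies it. The proof uses three lemmas. The first turns rigidity into a linear estimate.

\begin{lemma}\label{lem:finite}
If $\mu$ is $k$-rigid, then $\kappa_k<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
The group $G$ of invertible relabelings acts linearly on families $(a_S)_{|S|\le k}$ by $a_S\mapsto a_ST^{\otimes S}$. Let $O$ be the orbit of $(\mu_S)$. It is semialgebraic, so the closure $Z$ of $\overline O\setminus O$ has smaller dimension than $O$ \cite[Sec.~2.8]{bcr}. Hence $O\not\subset Z$. As $Z$ is $G$-invariant, it is disjoint from $O$, and $O=\overline O\setminus Z$ is locally compact. A continuous transitive action of a second countable locally compact group on a locally compact Hausdorff space has open orbit maps \cite[Ch.~II, Theorem 3.2]{helgason}. By rigidity, the orbit map $G\to O$ is injective, so it is a homeomorphism.

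Suppose that $\kappa_k=\infty$. Then there are relabelings $T_j$ with $j\,d_k(T_j)<\min\{1,\|T_j-I\|\}$. After a small perturbation, they are invertible. Since $d_k(T_j)\to0$, the homeomorphism gives $T_j\to I$. Along a subsequence, $(T_j-I)/\|T_j-I\|$ converges to some $H\ne0$ with $H\one=0$. Let $H_S$ be the sum over $n\in S$ of $H$ applied at position $n$. Since $d_k(T_j)/\|T_j-I\|\to0$, a first-order expansion gives $\mu_SH_S=0$ for $|S|\le k$. Therefore $\mu_S\exp(tH)^{\otimes S}=\mu_S\exp(tH_S)=\mu_S$ for all $t$, contradicting rigidity.
\end{proof}

In the next two lemmas, $\gamma=\gamma(W)<\infty$ and $R$ attains the minimum. The rows of $V$ need not lie in the row space of $W$, so a single right inverse does not control $V$. We therefore vary the right inverse.

\begin{lemma}\label{lem:emission}
If $\theta:=\kappa_k\gamma^k\eps<1/3$, then $\|VR-I\|\le\theta$ and $\delta\le(6k+1)\theta$.
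\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:emission}]
Let $WR'=I$ and $R'\one=\one$. Then $VR'$ is a relabeling, and applying $R'^{\otimes S}$ in \eqref{eq:marg} gives $d_k(VR')\le\|R'\|^k\eps$. By \eqref{eq:kappa},
\begin{equation}\label{eq:inverse}
\|VR'-I\|\le\kappa_k\|R'\|^k\eps\quad\text{whenever the right side is less than }1 .
\end{equation}
The choice $R'=R$ proves the first claim.

Let $f\in[-1,1]^{\mathcal X}$ and $g=f-RWf$, so that $Wg=0$ and $|g|_\infty\le2\gamma$. With the row vector $z=(\frac12,-\frac12,0,\dots,0)$, put $R_\pm=R\pm gz/(2k)$. Then $WR_\pm=I$, $R_\pm\one=\one$ and $\|R_\pm\|^k\le(1+1/k)^k\gamma^k\le3\gamma^k$. So \eqref{eq:inverse} gives $\|VR_\pm-I\|\le3\theta$, and
\[
|Vg|_\infty=k\,\|VR_+-VR_-\|\le6k\theta .
\]
Finally, $(V-W)f=Vg+(VR-I)Wf$. Maximizing over $f$ proves the second claim.
\end{proof}

The third lemma replaces the sum over $N$ positions in \cite{yang} by an inversion at one position. This device comes from discrete universal denoising \cite{dude}.

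\begin{lemma}\label{lem:one}
For every $n$, we have $D_q^n\le\gamma\eps+\|VR-I\|+\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $y$ denote all units except $x_n$. Define matrices $a_{yc}=pr(y,c_n=c)$ and $b_{yc}=q(y,c_n=c)$. The structure constraint gives $|aW-bV|_1=\eps$ and
\[
D_q^n=\sum_{y,c,x}|a_{yc}W_{cx}-b_{yc}V_{cx}|\le|a-b|_1+\delta .
\]
Now use $a-b=(aW-bV)R+b(VR-I)$ and $|b|_1=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Both claims are symmetric in $W$ and $V$, so let $\gamma=\gamma(W)$.

(a) Lemma~\ref{lem:finite} gives $\kappa_k<\infty$. If $\theta\ge1/3$, the right side of \eqref{eq:main} exceeds $2$. Otherwise, Lemmas~\ref{lem:emission} and~\ref{lem:one} and the inequality $\gamma\eps\le2\theta$ give $D_q^n\le(6k+4)\theta\le10k\theta$.

(b) The identity $T-I=\PC^+(\PC T-\PC)$ gives $1$-rigidity and $\kappa_1\le\|\PC^+\|$. Also $1\le\|\PC^+\|\le|\PC^+|_1\le N\|\PC^+\|_1$, where the first inequality follows from $\PC^+\one=\one$. In the same way, \eqref{eq:marg} gives $\delta\le\|\PC^+\|\eps$. Replacing $W$ by $V$ one position at a time, as in \cite{yang}, yields $D_q^n\le N\delta$. If $\gamma<\infty$, then $VR-I=(V-W)R$ and Lemma~\ref{lem:one} yield $D_q^n\le\gamma\eps+\gamma\delta+\delta\le3\gamma\|\PC^+\|\eps$.
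\end{proof}

The constant is also explicit for bigram LMs, stationary or not. Three positions suffice, whereas the rank condition needs $N\ge K$. The proof adapts the eigenvalue method of \cite{chang}.

\begin{proposition}\label{prop:bigram}
Let $\mu_{\{1,2,3\}}(a,b,c)=B_{ab}A_{bc}$, where the bigram distribution $B$ and the transition matrix $A$ are invertible. Let $\rho$ be the minimum of $\sum_{a,b}|B_{\sigma(a)\sigma(b)}-B_{ab}|$ over permutations $\sigma\ne\mathrm{id}$. If $\rho>0$, then $\kappa_3\le10\,\|A^{-1}\|\,\|B^{-1}\|/\rho$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:bigram}]
Fix a relabeling $T$ and put $\eta=\|A^{-1}\|\|B^{-1}\|d_3(T)\ge d_3(T)$. We must show $\min\{1,\|T-I\|\}\le10\eta/\rho$, so we may assume $\eta<\rho/10\le1/5$. Put $Y=B^{-1}T^\top B$ and $Z=ATA^{-1}$. Summing the middle index of the trigram difference against $f\in\{\pm1\}^K$ gives
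\[
Y\diag(Tf)Z=\diag(f)+E_f,\qquad\|E_f\|\le\eta .
\]
In particular, $YZ=I+E_{\one}$ is invertible, and
\[
Z^{-1}\diag(Tf)Z=\diag(f)+(I+E_{\one})^{-1}\big(E_f-E_{\one}\diag(f)\big).
\]
The last term has norm at most $\zeta:=5\eta/2<1/2$. By Gershgorin's theorem, each entry of $Tf$ is within $\zeta$ of $\pm1$, and the number of entries near $+1$ equals the number of entries $+1$ in $f$.

Thus, for each row $a$ and each $J\subset\mathcal C$, the sum $\sum_{c\in J}T_{ac}$ is within $1/4$ of $0$ or $1$. The rounded set function is additive, since its defect on two disjoint sets is an integer of size at most $3/4$. It is therefore a point mass at some label $\sigma(a)$. The count above, applied to singletons $J$, shows that $\sigma$ is a permutation. We have $|(Tf)_a-f_{\sigma(a)}|\le\zeta$ for all $a$ and $f$, so the permutation matrix $P$ of $\sigma$ satisfies $\|T-P\|\le\zeta$. Hence
\[
|P^\top BP-B|_1\le d_3(T)+2\zeta+\zeta^2\le7.25\,\eta<\rho .
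\]
It follows that $P=I$ and $\|T-I\|\le\zeta\le10\eta/\rho$.
\end{proof}

\subsection{A Bound without Conditions on the Emissions}

We now allow $\gamma=\infty$. Different labels may share an emission distribution, and $|\mathcal X|$ may be as small as $2$. A \emph{table} is a family of strictly positive conditional probabilities of a label given the $m-1$ preceding labels. It defines a unique stationary LM, whose unigram distribution we call $\pi$. Let $r$ be the largest $\ell_1$ distance between two rows of $W$ or between two rows of $V$. Expressions divided by $r=0$ are read as $\infty$. The letter $C$ denotes constants that depend only on the table.

\begin{theorem}\label{th:generic}
Fix $K,m\ge2$. For Lebesgue-almost every table, the stationary LM satisfies
\[
\overline D_q\le C\min\big\{\eps/r^2,\ \eps^{1/3}\big\}
\]
for all $N\ge2K-1$, all finite $\mathcal X$, and all $W$ and $V$.
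\end{theorem}

In particular, the bound is linear in $\eps$ for every fixed $W$ whose rows are not all equal. We use two lemmas. Let $L=2K-1$ and $U=\{u\in\mathbb R^K:\pi u=0\}$. For $S\subset\{1,\dots,L\}$ with $|S|\in\{2,3\}$, define the moment $M_S(u)=\mathbb E_\mu\prod_{n\in S}u(c_n)$.

\begin{lemma}\label{lem:moment}
For almost every table, all $u,v\in U$ with $h:=\max\{|u|_\infty,|v|_\infty\}\le2$ satisfy
\[
h^2|u-v|_\infty\le C\max_S|M_S(u)-M_S(v)| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
As in algebraic treatments of phase retrieval \cite{conca}, we show that failure is confined to an algebraic set. We then construct one table outside that set.

\emph{Reduction to one table.} Write $M_S$ also for the associated symmetric multilinear form. For $s,d,e\in\mathbb C^K$, put
\[
G_S=2M_S(s,e)\ \text{ if }|S|=2,\qquad G_S=3M_S(s,s,e)+M_S(d,d,e)\ \text{ if }|S|=3 .
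\]
If $d=te$, then $M_S(s+d)-M_S(s-d)=2tG_S$. At $t=0$, $G_S$ is the derivative of $M_S$ at $s$ in direction $e$. Call a table \emph{good} if the system
\begin{equation}\label{eq:system}
\pi s=\pi e=0,\qquad d_ae_b=d_be_a\ \text{ for all }a,b,\qquad G_S=0\ \text{ for all }S
\end{equation}
has no complex solution with $(s,d)\ne0$ and $e\ne0$.

For a good table, $\max_S|G_S|$ has a positive minimum on the compact set of real $(s,t,e)$ with $s,e\in U$, $|e|_\infty=1$ and $\max_\pm|s\pm te|_\infty=1$, where $d=te$. Writing $u=s+te$ and $v=s-te$ proves the lemma for $h=1$. The general case follows by homogeneity, since $h^{|S|-1}\ge h^2/2$.

The equations \eqref{eq:system} are homogeneous in $(s,d)$ and in $e$, and they are polynomial in $\mu_{\{1,\dots,L\}}$. Projection along a product of complex projective spaces preserves Zariski closedness \cite[Ch.~I, Sec.~5]{shaf}. So the arrays $\mu_{\{1,\dots,L\}}$ that admit a solution form an algebraic set. This array is a rational function of the table. If one good table exists, all other tables are therefore good outside the zero set of a nonzero rational function, which is a null set. Bigram tables are special $m$-gram tables, so it suffices to find a good bigram table.

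\emph{A basis.} Let $\mathcal C=\{1,\dots,K\}$ and $\pi_c\propto2^c$. For an orthonormal basis $\phi_1,\dots,\phi_{K-1}$ of $U\subset L^2(\pi)$, put $\tau_{ijl}=\mathbb E_\pi[\phi_i\phi_j\phi_l]$. We claim that some basis satisfies, for every nonempty index set $J$,
\begin{equation}\label{eq:minors}
\det(\tau_{iil})_{i,l\in J}\ne0,\qquad \det(\tau_{ijl})_{j,l\in J}\ne0\ \text{ for each }i\notin J .
\end{equation}
Changing the sign of a basis vector affects these determinants only by sign. They are analytic on the connected manifold of bases with a fixed orientation. It is thus enough to make each determinant nonzero separately.

Take the Helmert basis, in which $\phi_i$ is constant on $\{1,\dots,i\}$ and vanishes beyond $i+1$. Then $\tau_{iil}=0$ for $l<i$. Also $\tau_{iii}\ne0$, because the two nonzero values of the centered function $\phi_i$ have unequal masses $\pi_1+\dots+\pi_i$ and $\pi_{i+1}$. So the first determinant is nonzero. For the second, reorder this basis so that its last vector has index $i$. That vector is a nonzero constant on the supports of all the others, so $(\tau_{ijl})_{j,l\in J}$ is a nonzero multiple of the identity. This proves the claim.

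\emph{A good table.} Fix a basis satisfying \eqref{eq:minors} and small, distinct, nonzero numbers $\lambda_i$. The matrix $A_{ab}=\pi_b\big(1+\sum_i\lambda_i\phi_i(a)\phi_i(b)\big)$ is positive, stochastic and reversible for $\pi$, with $A\phi_i=\lambda_i\phi_i$. In the coordinates $u=\sum_iu_i\phi_i$,
\[
M_{\{1,1+a\}}(u)=\sum_i\lambda_i^au_i^2,\qquad
M_{\{1,1+a,1+a+b\}}(u)=\sum_{i,j}\lambda_i^a\lambda_j^bF_{ij}(u),
\]
where $F_{ij}(u)=u_iu_j\sum_l\tau_{ijl}u_l$. Let $a,b$ range over $1,\dots,K-1$ and invert the Vandermonde matrices. This expresses each $u_i^2$ and each $F_{ij}$ as a linear combination of the $M_S$.

Suppose that \eqref{eq:system} has a solution with $(s,d)\ne0$ and $e\ne0$. Then $d=te$ for some $t$. The forms $u_i^2$ give $s_ie_i=0$, so $s$ and $e$ have disjoint supports in these coordinates. If $t\ne0$, the forms $F_{ii}$ give $t^2e_i^2\sum_l\tau_{iil}e_l=0$ for all $i$ in the support of $e$. This contradicts the first part of \eqref{eq:minors}. If $t=0$, then $s\ne0$. Fix $i$ in the support of $e$. The forms $F_{ij}$ give $e_is_j\sum_l\tau_{ijl}s_l=0$ for all $j$ in the support of $s$. This contradicts the second part of \eqref{eq:minors}.
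\end{proof}

The next lemma is the forgetting argument of \cite{dglc}, written for $m$-gram LMs. Let $\alpha$ be the smallest entry of the table, $\ell=m-1$ and $\beta=\alpha^{3\ell}$.

\begin{lemma}\label{lem:forget}
If $q(x_1^N)>0$ whenever $pr(x_1^N)>0$, then for every $n$,
\[
\Gamma_n:=\sum_{x_1^N}pr(x_1^N)\sum_c|pr_n(c|x_1^N)-q_n(c|x_1^N)|\le4K\ell\beta^{-2}\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Changing at most $\ell$ consecutive labels affects at most $2\ell$ table factors of $\mu$ and the initial factor, which is at least $\alpha^\ell$. So it multiplies $\mu$ by at least $\beta$. Consider a law proportional to $\mu(c_1^N)\prod_j\omega_j(c_j)$, with nonzero weight vectors $\omega_j\ge0$. Given all other labels, the law of a block of $\ell$ consecutive labels dominates $\beta$ times the normalized product of its weights.

Condition two copies on different values of $c_1^j$, and generate both block by block. Each block can be made to agree with probability at least $\beta$. After one agreement, the Markov property lets the copies remain equal. The same holds from right to left. Thus the coupling satisfies
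\begin{equation}\label{eq:couple}
\Pr[\text{the copies differ at }n]\le(1-\beta)^{\lfloor|n-j|/\ell\rfloor}.
\end{equation}

Now change the weights from $W_{\cdot x_j}$ to $V_{\cdot x_j}$ for $j=1,\dots,N$ in turn. At step $j$, let $\nu$ be the law of $c_j$ with its own weight omitted. It does not depend on $x_j$, and $\nu_c\ge\beta/K$. The step changes the law of $c_j$ in $\ell_1$ by at most
\[
2\,\frac{\sum_c\nu_c|W_{cx_j}-V_{cx_j}|}{\sum_c\nu_cW_{cx_j}} .
\]
The true probability of $x_j$ given the other units is at most $\sum_cW_{cx_j}\le(K/\beta)\sum_c\nu_cW_{cx_j}$. The expected change is therefore at most $2K\delta/\beta$. The step does not alter the conditional law of $c_n$ given $c_j$, so the change at $n$ is smaller by the factor in \eqref{eq:couple}. These factors sum over $j$ to at most $2\ell/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Let $\eps_L\le\eps$ be the $\ell_1$ distance between $pr(x_1^L)$ and $q(x_1^L)$. For $f\in[-1,1]^{\mathcal X}$, put $u=Wf-(\pi Wf)\one$ and $v=Vf-(\pi Vf)\one$. Then
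\[
M_S(u)=\mathbb E_{pr}\prod_{n\in S}\big(f(x_n)-\pi Wf\big),
\]
and likewise for $v$ under $q$. Changing the measure costs at most $8\eps_L$. Since $|\pi Wf-\pi Vf|\le\eps_L$, changing the centering costs at most $12\eps_L$. With $h(f)=\max\{|u|_\infty,|v|_\infty\}$ and $b(f)=|(W-V)f|_\infty\le|u-v|_\infty+\eps_L$, Lemma~\ref{lem:moment} gives $h(f)^2b(f)\le C\eps_L$.

Both $h$ and $b$ are seminorms in $f$. On the cube, $\max h\ge r/2$ and $\max b=\delta$. Let $f_1$ and $f_2$ be maximizers. By the triangle inequality, both seminorms reach a third of their maxima at one of $f_1$, $f_2$ and $(f_1+f_2)/2$. Hence $r^2\delta\le C\eps_L$.

Each row of $W$ is within $r$ of $\pi W$, and similarly for $V$, so $\delta\le2r+\eps_L$. Therefore $\delta^3\le(8r^2+2\eps_L^2)\delta\le C\eps_L$. Together,
\begin{equation}\label{eq:delta}
\delta\le C\min\big\{\eps_L/r^2,\ \eps_L^{1/3}\big\}.
\end{equation}
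For positive $V$, Lemma~\ref{lem:forget} gives $D_q^n\le\Gamma_n+\eps\le C\delta+\eps$. The bound $D_q^n\le C\delta+\eps$ extends to all $V$ by continuity. Since $r,\eps\le2$, the theorem follows from \eqref{eq:delta}.
\end{proof}

\subsection{Consequences for the Sequence-Level Training Criterion}

The cross-entropy criterion of \cite{yang} exceeds its minimum by $\KL:=\KL\big(pr(x_1^N)\,\|\,q(x_1^N)\big)$. The guarantee given there is $\overline\Delta_q^{\,2}\le2N^4\|\PC^+\|_1^2\KL$. Theorem~\ref{th:main}(a) and Pinsker's inequality give
\[
\overline\Delta_q^{\,2}\le200\,k^2\kappa_k^2\gamma^{2k}\,\KL .
\]
For a fixed imperfect model, $\KL$ itself typically grows linearly in $N$. The following bound remains informative in that regime.

\begin{theorem}\label{th:kl}
In the setting of Theorem~\ref{th:generic},
\[
\overline\Delta_q\le C\min\big\{(\KL/N)^{1/2}/r^2,\ (\KL/N)^{1/6}\big\}.
\]
\end{theorem}

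\begin{proof}[Proof of Theorem~\ref{th:kl}]
We may assume $\KL<\infty$. Then Lemma~\ref{lem:forget} applies, and $\Delta_q^n\le\Gamma_n\le C\delta$ because $c_n^q$ maximizes $q_n(\cdot|x_1^N)$. By \eqref{eq:delta}, it remains to show $\eps_L\le C\sqrt{\KL/N}$. We use the standard passage from concentration to an entropy inequality \cite{bg}.

Let $\psi$ be the sign of $pr(x_1^L)-q(x_1^L)$, and let $F=\sum_{i=0}^{N-L}\psi(x_{i+1}^{i+L})$. By stationarity,
\[
\mathbb E_{pr}F-\mathbb E_qF=(N-L+1)\eps_L\ge N\eps_L/L .
\]
Under $q$, reveal the pairs $(c_j,x_j)$ in order. Given two values of the $j$th pair, couple the later labels by \eqref{eq:couple}, and emit equal units where these labels agree. At most $\ell/\beta$ positions differ in expectation, so the martingale increments of $F$ are bounded by $b=2L\ell/\beta$. Hoeffding's lemma and the variational formula for $\KL$ give, for $t>0$,
\[
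t(\mathbb E_{pr}F-\mathbb E_qF)\le\KL+\log\mathbb E_q\exp\big(t(F-\mathbb E_qF)\big)\le\KL+Nb^2t^2/2 .
\]
Optimizing $t$ yields $\eps_L\le Lb\sqrt{2\KL/N}$.
\end{proof}

\section{Discussions}

This section shows that rigidity is necessary, that the factors in our bounds cannot be dropped, and that Theorem~\ref{th:main}(a) tolerates modeling errors.

\subsection{Necessity of Rigidity}\label{sec:nec}

Let $|\mathcal X|\ge K$, and suppose that $\mu$ is preserved by an invertible relabeling $T\ne I$. Let $E$ be the emission matrix with uniform rows, and let $J=[\,I\ \ 0\,]$. For small $t>0$, the matrices
\[
W=(1-t)E+tJ,\qquad V=TW=(1-t)E+tTJ
\]
are stochastic and distinct. Both have full row rank, since $uW=0$ implies $u\one=0$, then $uE=0$, and then $uJ=0$. By construction $\eps=0$. However, marginalizing to $(c_n,x_n)$ gives
\begin{equation}\label{eq:lower}
\overline D_q\ge\frac1N\sum_{n,c}\mu_{\{n\}}(c)\,|W_{c\cdot}-V_{c\cdot}|_1>0 .
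\end{equation}
Together with Theorem~\ref{th:main}(a), this proves the following characterization: \emph{$\eps=0$ implies $\overline D_q=0$ for all pairs with $\gamma<\infty$ if and only if $\mu$ is $N$-rigid, and in that case a linear bound holds.} The necessity argument for the rank condition in \cite{yang} concerns LMs with independent positions. Proposition~\ref{prop:bigram} shows that it does not extend to LMs with context.

\subsection{Necessity of the Factors and Exponents}\label{sec:sharp}

\emph{The factor $N^2$ in \eqref{eq:old}.} Take labels $a,b,z$ and units $0,1$. Unused units can be added to obtain $|\mathcal X|>K$. Let $N=3M$ with $M\ge2$. Under $W$, the three labels emit $1$ with probabilities $0$, $1/M$ and $1$. The matrix $V$ exchanges the rows of $a$ and $b$. The text consists of three independent blocks of length $M$. The first is all $a$ or all $b$, with equal probability. The second is all $z$. For the third, draw $\xi$ uniformly from $[0,1]$, and let each label independently be $z$ with probability $\xi$ and $a$ otherwise.

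The rows of $\PC$ are $(\frac12,\frac12,0)$, $(0,0,1)$ and $(\frac12,0,\frac12)$, each repeated $M$ times. The inverse of this $3\times3$ matrix has absolute column sums $2,3,4$, so $\|\PC^+\|_1=4/M$. The speech distributions differ only in the third block. There the units are conditionally independent Bernoulli variables, with a parameter that is uniform on $[0,1]$ under $pr$ and on $[1/M,1]$ under $q$. Hence $\eps\le2/M$. If the first block emits a $1$, the Bayes rule is right and the model is wrong throughout that block. Consequently,
\[
\overline\Delta_q\ge\tfrac16\big(1-(1-1/M)^M\big)>0.1,\qquad N^2\|\PC^+\|_1\eps\le72 .
\]
So $N^2$ cannot be replaced by $o(N^2)$ in \eqref{eq:old}. A further parameter such as $\gamma$ is needed.

\emph{The factors in Theorem~\ref{th:main}.} Let $k$ be odd, $N\ge2k$ and $0<s,t<1$. The labels are $\pm1$. The first $k$ have probability $2^{-k}(1+s\,c_1\cdots c_k)$. The remaining positions, called the tail, repeat one independent uniform label. The matrix $W$ emits $c$ with probability $t$ and emits $0$ otherwise. The matrix $V$ does the same with $-c$. The speech distributions differ only when none of the first $k$ units is $0$, and $\eps=2st^k$. The right inverse $R_{xc}=(1+cx/t)/2$ has norm $1/t$. This is optimal because the rows of each emission matrix are at distance $2t$, so $\gamma=1/t$.

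We claim that $\kappa_k\le3/s$. A relabeling $T$ maps the function $c\mapsto c$ to some $c\mapsto a+bc$, and $\|T-I\|=|a|+|b-1|$. We may assume $d:=d_k(T)<s/2$. One tail position gives $|a|\le d$, and the first $k$ positions give $|a^k+sb^k-s|\le d$. Hence $|b^k-1|\le2d/s<1$. So $b>0$ and $|b-1|\le2d/s$, which proves the claim.

If some tail unit is nonzero, the Bayes rule is right and the model is wrong on the whole tail. Therefore
\[
\overline\Delta_q\ge\tfrac12\big(1-(1-t)^{N/2}\big)\ge\tfrac16\min\{1,Nt\},\qquad \kappa_k\gamma^k\eps\le6 .
\]
For $N\ge\gamma$, \eqref{eq:main} is thus attained up to a factor $360k$, even by $\overline\Delta_q$. In particular, the power $\gamma^k$ is optimal for odd $k$.

For $k=1$, the two entries of $\PC^+y$ are $\bar y\pm(y_1-\bar y)/s$, where $\bar y$ is the mean of $y_2,\dots,y_N$. So $\|\PC^+\|=1+2/s\le3/s$, and the right side of \eqref{eq:rank} is at most $18\min\{1,Nt\}$. Hence \eqref{eq:rank} is attained up to an absolute constant for all $N$, $s$ and $t$.

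\emph{The exponents in Theorem~\ref{th:generic}.} Fix any table, any $N$ and $|\mathcal X|\ge2$. Choose $0\ne u\in U$ and a row vector $z\ne0$ with $z\one=0$. Put $W=E+tuz$ and $V=E-tuz$ for small $t>0$. Each difference $pr(x_1^N)-q(x_1^N)$ is an odd polynomial in $t$. Its linear term vanishes because $\pi u=0$, so $\eps=O(t^3)$. On the other hand, $r$ is proportional to $t$, and $\overline D_q$ is at least a constant times $t$ by \eqref{eq:lower}. So the exponent $1/3$ cannot be raised and the power of $1/r$ cannot be lowered, for any table.

\subsection{Relaxing the Structure Constraint and the Exact LM}\label{sec:robust}

Let $pr$ be any joint distribution with a $k$-rigid text marginal $\mu$. Let the model use another LM $\mu'$, and put $\xi=\max_{|S|\le k}|\mu_S-\mu'_S|_1$. Fix a stochastic matrix $W$. Let $\eta$ be the largest $\ell_1$ change in $pr(c_1^N,x_1^N)$ caused by redrawing a single unit $x_n$ from $W_{c_n\cdot}$. The structure constraint gives $\eta=0$. In general, if $\gamma<\infty$,
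\[
\overline D_q\le10\,k\,\kappa_k\,\gamma^k\,(\eps+\xi+2k\eta).
\]
To see this, note that redrawing is an $\ell_1$ contraction, so redrawing all units in $S$ changes $pr$ by at most $|S|\eta$. Thus \eqref{eq:marg} holds for $|S|\le k$ with $\eps+\xi+k\eta$ on the right, which is all that Lemma~\ref{lem:emission} uses. The proof of Lemma~\ref{lem:one} does not use $\mu=\mu'$. It now has $|aW-bV|_1\le\eps+\eta$ and $D_q^n\le|a-b|_1+\delta+\eta$. Both lemmas therefore hold with $\eps+\xi+2k\eta$ in place of $\eps$, also with $W$ and $V$ exchanged, and the proof of \eqref{eq:main} applies.

\section{Conclusion}

For linearly independent emissions, matching the speech distribution determines the joint distribution exactly when the LM has no linear symmetry. If statistics of a fixed order rule out such symmetries, the error mismatch obeys a linear bound that does not grow with the sequence length. For almost every stationary $m$-gram LM, no condition on the emissions is needed: a uniform bound holds with the optimal exponent $1/3$, and the excess cross-entropy per token controls the error. The constant in Theorems~\ref{th:generic} and~\ref{th:kl} comes from compactness, and we have not made it explicit. Like \cite{yang}, we have assumed that speech and labels are aligned.

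\end{document}
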